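# On the Median Estimator with Some Invalid Instruments: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the theorem of Windmeijer, Farbmacher, Davies and Davey Smith on the median of ratio estimates in the linear instrumental variables model. The setting is theirs: a random sample, homoskedastic errors, fixed coefficients and a fixed number of relevant instruments, fewer than half of which are invalid. The median is then consistent, and its scaled error converges to an order statistic of a normal vector, or to the mean of two adjacent ones. Our proof consists of one regression identity and a count of ranks. It needs no delta method, no central limit theorem for the first stage and no separate argument for consistency, and it identifies the ranks. Under the same assumptions and the usual rate conditions on the penalty, we also obtain the oracle properties of the associated adaptive Lasso by writing down its minimiser.

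**Key Words:** adaptive Lasso, instrumental variables estimation, invalid instruments, median estimator, order statistics

## 1 Introduction

An instrumental variable identifies the effect of a confounded exposure only if it has no link to the outcome other than through that exposure. When many candidates are at hand, as with genetic markers in Mendelian randomisation, some may break this rule, and the analyst seldom knows which. Kang et al. (2016) showed that the effect in the linear model remains identified when the valid instruments are in the majority, and estimated it using a Lasso penalty. Han (2008) had earlier obtained consistency from the median of the instrument-by-instrument estimates, and Bowden et al. (2016) developed a weighted version. For a survey, see Kang et al. (2025).

This paper concerns Theorem 1 of Windmeijer, Farbmacher, Davies and Davey Smith (2017, 2019), WFDS hereafter, whose results we number as in the 2017 version. For a fixed number of relevant instruments with a valid majority, the theorem gives the consistency and the limiting distribution of the median of the ratios of reduced-form coefficients. Later work, such as Liang et al. (2022) and Kang et al. (2025), refers back to WFDS for it, and we know of no other proof of the limiting distribution.

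The WFDS proof has three parts. Consistency is derived from the continuity of the median. Joint asymptotic normality of all the ratios is then invoked, which rests on a central limit theorem for both reduced forms together with the delta method. Finally, a limit is taken inside the median of a vector with some diverging coordinates. The justification of this last step, and the value of the resulting rank, are left to the reader.

We dispense with the first two parts and replace the third by counting. The error of a valid ratio is exactly a regression coefficient of the structural error divided by a consistent estimate, so Slutsky's theorem gives its limit. An invalid ratio matters only through the side of the valid ratios on which it falls. With probability tending to one, the median is therefore a fixed continuous function of the valid ratios alone, and both conclusions follow at once. The joint normality that we avoid can in fact fail under the listed assumptions of WFDS, see Appendix A.2.

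Both ingredients have precedents. The identity is the usual expression for the error of a just-identified estimator. Burman et al. (2026), for example, use a version of it to establish joint normality of all the ratios. The count makes precise the picture behind the last step of WFDS. Guo et al. (2023) remark, in a meta-analysis setting, on the extreme case where the median coincides with the smallest estimate in a bare majority. Our contribution is the reduction of the whole theorem to these two observations.

WFDS use their theorem to obtain an adaptive Lasso estimator with oracle properties, citing Zou (2006). Zou's theorem is stated for a positive definite limiting Gram matrix, whereas the matrix here is singular. We give a direct argument instead, so that the paper is self-contained. Its method, which is to construct a candidate and verify that it is optimal, is that of Zhao and Yu (2006) and Wainwright (2009), and was applied to the adaptive Lasso by Huang et al. (2008). In related work, Qasim et al. (2026) obtain consistent selection with summary data, taking the rate of the initial estimator as given, and Deaner (2026) derives probability limits under heterogeneous effects.

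Section 2 sets out the model. Section 3 proves the theorem, Section 4 treats the adaptive Lasso, and Section 5 concludes.

We write $x_{[k]}$ for the $k$-th smallest element of a vector $\mathbf{x}$, counting ties, $\boldsymbol\iota$ for a vector of ones and $\|\cdot\|$ for the Euclidean norm. The median of an $L$-vector is the mean of its order statistics of ranks $\lceil L/2\rceil$ and $\lfloor L/2\rfloor+1$, which coincide for odd $L$. A set used as a subscript selects the corresponding elements or columns. The phrase "with probability tending to one" is abbreviated to w.p.t.1.

## 2 Model and Estimators

The data are $n$ independent and identically distributed observations on an outcome $Y_i$, an exposure $D_i$ and an $L$-vector of instruments $\mathbf{Z}_{i.}$. In stacked form they satisfy

$$\mathbf{y}=\mathbf{d}\beta+\mathbf{Z}\boldsymbol\alpha+\boldsymbol\varepsilon, \tag{1}$$

where $L$, $\beta$ and $\boldsymbol\alpha$ do not depend on $n$. The invalid instruments form the set $A=\{j:\alpha_j\ne0\}$, of size $s$, and the valid ones form its complement $V$. We maintain the conditions of WFDS, arranged as follows.

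**Assumption 1** *The matrix $\mathbf{Q}=E[\mathbf{Z}_{i.}\mathbf{Z}_{i.}']$ is finite and nonsingular, and $E[\mathbf{Z}_{i.}D_i]$ is finite.*

**Assumption 2** *$E[\varepsilon_i|\mathbf{Z}_{i.}]=0$ and $E[\varepsilon_i^2|\mathbf{Z}_{i.}]=\sigma^2<\infty$.*

**Assumption 3** *No element of $\boldsymbol\gamma=\mathbf{Q}^{-1}E[\mathbf{Z}_{i.}D_i]$ is zero.*

Regress $\mathbf{y}$, $\mathbf{d}$ and the unobserved $\boldsymbol\varepsilon$ on $\mathbf{Z}$, and call the coefficient vectors $\widehat{\boldsymbol\Gamma}$, $\widehat{\boldsymbol\gamma}$ and $\mathbf{e}$. The ratio estimates and their median are

$$\widehat\pi_j=\widehat\Gamma_j/\widehat\gamma_j,\qquad \widehat\beta_m=\operatorname{median}(\widehat\pi_1,\dots,\widehat\pi_L).$$

The vectors $\mathbf{Z}_{i.}\varepsilon_i$ have mean zero and variance $\sigma^2\mathbf{Q}$, and $\mathbf{e}=(\mathbf{Z}'\mathbf{Z})^{-1}\mathbf{Z}'\boldsymbol\varepsilon$. The law of large numbers and the central limit theorem thus give the usual least squares limits

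$$n^{-1}\mathbf{Z}'\mathbf{Z}\xrightarrow{p}\mathbf{Q},\qquad \widehat{\boldsymbol\gamma}\xrightarrow{p}\boldsymbol\gamma,\qquad \sqrt n\,\mathbf{e}\xrightarrow{d}\boldsymbol\xi\sim N(0,\sigma^2\mathbf{Q}^{-1}). \tag{2}$$

In particular, the estimators are well defined w.p.t.1, and their values otherwise are immaterial.

An intercept is handled by centring the data at their sample means, and the variables in the assumptions at their expectations. Equation (1) is preserved. So is (2), since estimating the means changes $n^{-1}\mathbf{Z}'\mathbf{Z}$, $n^{-1}\mathbf{Z}'\mathbf{d}$ and $n^{-1/2}\mathbf{Z}'\boldsymbol\varepsilon$ by $o_p(1)$.

## 3 The Median Estimator when $s<L/2$

Put $\delta_j=\alpha_j/\gamma_j$. Let $s_-$ and $s_+$ be the numbers of negative and positive $\delta_j$, so that $s_-+s_+=s$, and define

$$l=\lceil L/2\rceil-s_-,\qquad u=\lfloor L/2\rfloor+1-s_-.$$

Thus $u=l$ for odd $L$ and $u=l+1$ for even $L$. The following is Theorem 1 of WFDS, with the ranks and the normal vector made explicit.

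**Theorem 1** *In model (1), let Assumptions 1–3 hold and let $s<L/2$. Then $\sqrt n(\widehat{\boldsymbol\pi}_V-\beta\boldsymbol\iota)$ converges in distribution to the normal vector $\mathbf{w}=(\xi_j/\gamma_j)_{j\in V}$, and*

$$\widehat\beta_m\xrightarrow{p}\beta,\qquad \sqrt n\,(\widehat\beta_m-\beta)\xrightarrow{d}\tfrac12\left(w_{[l]}+w_{[u]}\right).$$

**Proof.** Regressing both sides of (1) on $\mathbf{Z}$ gives $\widehat{\boldsymbol\Gamma}=\widehat{\boldsymbol\gamma}\beta+\boldsymbol\alpha+\mathbf{e}$, that is,

$$\widehat\pi_j-\beta=\frac{\alpha_j+e_j}{\widehat\gamma_j}. \tag{3}$$

By (2) and Slutsky's theorem, $\widehat\pi_j-\beta\xrightarrow{p}\delta_j$ for every $j$, and, because $\boldsymbol\alpha_V=0$, also $\sqrt n(\widehat{\boldsymbol\pi}_V-\beta\boldsymbol\iota)\xrightarrow{d}\mathbf{w}$.

Hence, w.p.t.1, the ratios in increasing order form three blocks: the $s_-$ with $\delta_j<0$, then the valid ones, then the $s_+$ with $\delta_j>0$. Each outer block has fewer than $L/2$ members. The middle ranks $\lceil L/2\rceil$ and $\lfloor L/2\rfloor+1$ therefore fall in the valid block, at its positions $l$ and $u$. So, w.p.t.1,

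$$\sqrt n\,(\widehat\beta_m-\beta)=m\big(\sqrt n\,(\widehat{\boldsymbol\pi}_V-\beta\boldsymbol\iota)\big),\qquad m(\mathbf{x})=\tfrac12\left(x_{[l]}+x_{[u]}\right). \tag{4}$$

Order statistics are continuous functions, so the right-hand side converges in distribution to $m(\mathbf{w})$. Dividing by $\sqrt n$ gives consistency. ■

**Remark 1** *The majority condition enters only through $s_-<L/2$ and $s_+<L/2$, so these two inequalities suffice. Likewise, the sampling assumptions enter only through the last two limits in (2). Under heteroskedasticity with $E[\varepsilon_i^2\mathbf{Z}_{i.}\mathbf{Z}_{i.}']$ finite, the proof is the same, with $\boldsymbol\xi$ having variance $\mathbf{Q}^{-1}E[\varepsilon_i^2\mathbf{Z}_{i.}\mathbf{Z}_{i.}']\mathbf{Q}^{-1}$.*

**Remark 2** *The design in Section 5.1 of WFDS has $L=10$, $s_+=3$, $s_-=0$, $\mathbf{Q}=\mathbf{I}_{10}$, $\sigma^2=1$ and $\gamma_j=0.2$. Theorem 1 gives $l=5$, $u=6$ and $\mathbf{w}\sim N(0,25\mathbf{I}_7)$, in agreement with the limit reported there.*

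## 4 Adaptive Lasso and Oracle Properties

Let $\widehat{\mathbf{d}}=\mathbf{Z}\widehat{\boldsymbol\gamma}$, $\mathbf{R}=[\,\widehat{\mathbf{d}}\ \ \mathbf{Z}_A]$ and $\boldsymbol\theta=(\beta,\boldsymbol\alpha_A')'$. The oracle two-stage least squares estimator, which uses knowledge of $A$, is $\widehat{\boldsymbol\theta}_{or}=(\mathbf{R}'\mathbf{R})^{-1}\mathbf{R}'\mathbf{y}$. Since $\mathbf{Z}'(\mathbf{d}-\widehat{\mathbf{d}})=0$, we have

$$\mathbf{Z}'(\mathbf{y}-\mathbf{R}\boldsymbol\theta)=\mathbf{Z}'\boldsymbol\varepsilon. \tag{5}$$

The textbook calculation in Appendix A.1 then shows that, for $s<L$ and a positive definite matrix $\boldsymbol\Omega$,

$$n^{-1}\mathbf{R}'\mathbf{R}\xrightarrow{p}\boldsymbol\Omega,\qquad \sqrt n\,(\widehat{\boldsymbol\theta}_{or}-\boldsymbol\theta)\xrightarrow{d}N(0,\sigma^2\boldsymbol\Omega^{-1}). \tag{6}$$

Take $\widehat{\boldsymbol\alpha}_m=\widehat{\boldsymbol\Gamma}-\widehat{\boldsymbol\gamma}\widehat\beta_m$ as the initial estimator. For $\nu>0$ and $\lambda_n>0$, the adaptive Lasso estimator $(\widehat\beta_{ad},\widehat{\boldsymbol\alpha}_{ad})$ minimises

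$$F(b,\mathbf{a})=\tfrac12\|\mathbf{y}-\widehat{\mathbf{d}}b-\mathbf{Z}\mathbf{a}\|^2+\sum_{j=1}^L\tau_j|a_j|,\qquad \tau_j=\frac{\lambda_n}{|\widehat\alpha_{m,j}|^{\nu}}.$$

If $\widehat\alpha_{m,j}=0$, as happens for the middle ratio when $L$ is odd, we set $\tau_j=\infty$ and $\infty\cdot0=0$.

This is the estimator of WFDS. Indeed, minimising over $b$ gives $b=\widehat{\mathbf{d}}'(\mathbf{y}-\mathbf{Z}\mathbf{a})/\widehat{\mathbf{d}}'\widehat{\mathbf{d}}$. Up to a constant, what remains is their criterion $\frac12\|\mathbf{y}-\widetilde{\mathbf{Z}}\mathbf{a}\|^2+\sum_j\tau_j|a_j|$, where $\widetilde{\mathbf{Z}}$ is the residual from regressing $\mathbf{Z}$ on $\widehat{\mathbf{d}}$.

**Proposition 1** *Add to the conditions of Theorem 1 that $\lambda_n/\sqrt n\to0$ and $\lambda_n n^{(\nu-1)/2}\to\infty$. Then, w.p.t.1, $F$ has a unique minimiser and $\{j:\widehat\alpha_{ad,j}\ne0\}=A$. Moreover,*

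$$(\widehat\beta_{ad},\widehat{\boldsymbol\alpha}_{ad,A}')'=\widehat{\boldsymbol\theta}_{or}+o_p(n^{-1/2}).$$

**Proof.** By (2) and Theorem 1, $\widehat{\boldsymbol\alpha}_m-\boldsymbol\alpha=\mathbf{e}-\widehat{\boldsymbol\gamma}(\widehat\beta_m-\beta)=O_p(n^{-1/2})$. The two rate conditions therefore give

$$\frac{\tau_j}{\sqrt n}\xrightarrow{p}0\quad(j\in A),\qquad \frac{\tau_j}{\sqrt n}=\frac{\lambda_n n^{(\nu-1)/2}}{|\sqrt n\,\widehat\alpha_{m,j}|^{\nu}}\xrightarrow{p}\infty\quad(j\in V). \tag{7}$$

Let $\mathbf{g}$ be the vector with first element $0$ and remaining elements $\tau_j\operatorname{sgn}(\alpha_j)$, $j\in A$. Our candidate for the minimiser has $\mathbf{a}_V^*=0$ and

$$\boldsymbol\theta^*=(b^*,\mathbf{a}_A^{*\prime})'=\widehat{\boldsymbol\theta}_{or}-(\mathbf{R}'\mathbf{R})^{-1}\mathbf{g}.$$

By (6) and (7), $\boldsymbol\theta^*=\widehat{\boldsymbol\theta}_{or}+o_p(n^{-1/2})=\boldsymbol\theta+O_p(n^{-1/2})$. The residual $\mathbf{r}=\mathbf{y}-\mathbf{R}\boldsymbol\theta^*$ satisfies $\mathbf{R}'\mathbf{r}=\mathbf{g}$ by construction. From (5) and (2), it also satisfies

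$$\mathbf{Z}'\mathbf{r}=\mathbf{Z}'\boldsymbol\varepsilon-\mathbf{Z}'\mathbf{R}(\boldsymbol\theta^*-\boldsymbol\theta)=O_p(\sqrt n).$$

Write $\mathbf{z}_j$ for column $j$ of $\mathbf{Z}$. It follows that, w.p.t.1, $\mathbf{R}$ has full column rank and

$$\operatorname{sgn}(a_j^*)=\operatorname{sgn}(\alpha_j)\quad(j\in A),\qquad |\mathbf{z}_j'\mathbf{r}|<\tau_j\quad(j\in V). \tag{8}$$

On this event, take any $(b,\mathbf{a})$ and put $\mathbf{h}=(b,\mathbf{a}_A')'-\boldsymbol\theta^*$. Expanding $\|\mathbf{r}-\mathbf{R}\mathbf{h}-\mathbf{Z}_V\mathbf{a}_V\|^2$ and using $\mathbf{R}'\mathbf{r}=\mathbf{g}$ and the signs in (8), we get

$$\begin{aligned}F(b,\mathbf{a})-F(b^*,\mathbf{a}^*)={}&\tfrac12\|\mathbf{R}\mathbf{h}+\mathbf{Z}_V\mathbf{a}_V\|^2+\sum_{j\in A}\tau_j\big(|a_j|-\operatorname{sgn}(\alpha_j)\,a_j\big)\\&+\sum_{j\in V}\big(\tau_j|a_j|-a_j\,\mathbf{z}_j'\mathbf{r}\big).\end{aligned}$$

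All three terms are nonnegative. By (8), the third vanishes only if $\mathbf{a}_V=0$, and the first then vanishes only if $\mathbf{h}=0$. Thus $(b^*,\mathbf{a}^*)$ is the unique minimiser, and the support of $\mathbf{a}^*$ is $A$. ■

Together with the selection statement above, the next result recovers Proposition 3 and Corollary 2 of WFDS. Let $\mathbf{C}=\operatorname{plim}(n^{-1}\widetilde{\mathbf{Z}}'\widetilde{\mathbf{Z}})=\mathbf{Q}-\mathbf{Q}\boldsymbol\gamma\boldsymbol\gamma'\mathbf{Q}/\boldsymbol\gamma'\mathbf{Q}\boldsymbol\gamma$ and $\mathbf{q}=\mathbf{Q}\boldsymbol\gamma=E[\mathbf{Z}_{i.}D_i]$.

**Corollary 1** *With the assumptions of Proposition 1,*

$$\sqrt n\,(\widehat\beta_{ad}-\beta)\xrightarrow{d}N\left(0,\ \frac{\sigma^2}{\mathbf{q}'\mathbf{Q}^{-1}\mathbf{q}-\mathbf{q}_A'\mathbf{Q}_{AA}^{-1}\mathbf{q}_A}\right),\qquad \sqrt n\,(\widehat{\boldsymbol\alpha}_{ad,A}-\boldsymbol\alpha_A)\xrightarrow{d}N\left(0,\sigma^2\mathbf{C}_{AA}^{-1}\right).$$

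**Proof.** By Proposition 1, the estimator shares the limit in (6). The two variances are the diagonal blocks of $\sigma^2\boldsymbol\Omega^{-1}$, computed in Appendix A.1. ■

## 5 Conclusions

With a valid majority among a fixed number of relevant instruments, the median estimator equals, w.p.t.1, a given order statistic of the valid ratios or the mean of two of them. Its consistency and limiting distribution follow from this fact and from the least squares limits (2). For penalties satisfying the rate conditions of Proposition 1, the adaptive Lasso equals, w.p.t.1, the oracle estimator less an explicit term of smaller order than $n^{-1/2}$.

As in WFDS, these are limits for fixed coefficients. They make no claim about weak instruments, or about direct effects that shrink with the sample size.

## A Appendix

### A.1 Limiting distribution of the oracle estimator

Let $\mathbf{S}$ consist of the columns of $\mathbf{I}_L$ indexed by $A$. Then $\mathbf{R}=\mathbf{Z}\widehat{\mathbf{H}}$, where $\widehat{\mathbf{H}}=[\,\widehat{\boldsymbol\gamma}\ \ \mathbf{S}]\xrightarrow{p}\mathbf{H}=[\,\boldsymbol\gamma\ \ \mathbf{S}]$. The matrix $\mathbf{H}$ has full column rank because $\boldsymbol\gamma_V\ne0$. Hence $n^{-1}\mathbf{R}'\mathbf{R}$ converges in probability to the positive definite matrix

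$$\boldsymbol\Omega=\mathbf{H}'\mathbf{Q}\mathbf{H}=\begin{bmatrix}\mathbf{q}'\mathbf{Q}^{-1}\mathbf{q}&\mathbf{q}_A'\\ \mathbf{q}_A&\mathbf{Q}_{AA}\end{bmatrix}.$$

By (5) and (2),

$$\sqrt n\,(\widehat{\boldsymbol\theta}_{or}-\boldsymbol\theta)=(n^{-1}\mathbf{R}'\mathbf{R})^{-1}\,\widehat{\mathbf{H}}'\,(n^{-1}\mathbf{Z}'\mathbf{Z})\sqrt n\,\mathbf{e}\xrightarrow{d}\boldsymbol\Omega^{-1}\mathbf{H}'\mathbf{Q}\boldsymbol\xi\sim N(0,\sigma^2\boldsymbol\Omega^{-1}),$$

which is (6). The diagonal blocks of $\boldsymbol\Omega^{-1}$ are the inverses of the two Schur complements, $\mathbf{q}'\mathbf{Q}^{-1}\mathbf{q}-\mathbf{q}_A'\mathbf{Q}_{AA}^{-1}\mathbf{q}_A$ and $\mathbf{Q}_{AA}-\mathbf{q}_A\mathbf{q}_A'/\mathbf{q}'\mathbf{Q}^{-1}\mathbf{q}=\mathbf{C}_{AA}$.

### A.2 An example without joint normality

WFDS appeal to standard conditions for the joint asymptotic normality of all the ratios. This example shows that such conditions go beyond Assumptions 1–3, which are all that Theorem 1 requires.

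Take $L=3$, $A=\{1\}$ and $D_i=\mathbf{Z}_{i.}'\boldsymbol\gamma+v_i$, with every $\gamma_j\ne0$. Let the instruments be random signs, $\varepsilon_i$ standard normal and $v_i$ symmetric stable with index $3/2$, all mutually independent. Assumptions 1–3 hold, with $\mathbf{Q}=\mathbf{I}_3$, because $E|v_i|<\infty$.

For each $j$, the products $Z_{ij}v_i$ are independent copies of $v_1$, so $n^{-2/3}\sum_iZ_{ij}v_i$ has the distribution of $v_1$. It follows that $n^{1/3}(\widehat\gamma_1-\gamma_1)\xrightarrow{d}v_1$. Then (3) and $e_1=O_p(n^{-1/2})$ give

$$n^{1/3}(\widehat\pi_1-\beta-\delta_1)=n^{1/3}\,\frac{e_1-\delta_1(\widehat\gamma_1-\gamma_1)}{\widehat\gamma_1}\xrightarrow{d}-\frac{\delta_1}{\gamma_1}\,v_1.$$

The invalid ratio thus converges at rate $n^{1/3}$, with a non-normal limit. The median still converges at rate $\sqrt n$, with the limit given in Theorem 1.
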